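# Coverage Bounds for Quantile Trend Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the curve fitted by penalized quantile trend filtering has its nominal coverage at the design points when nothing is assumed about the densities of the observations. For true quantiles forming a discrete spline with $s$ knots, we determine the worst-case coverage error up to constants, for every order $r$ and every value of the tuning parameter. With the best tuning it is $(s/n)^{1/2}$ for $r=1$ and $(s/n)^{1/4}$ for $r=2$. These bounds have no logarithmic factors and need no conditions on densities, moments, signal size or knot spacing. For $r\ge3$ the worst-case error stays bounded away from zero for every deterministic choice of the tuning parameter. The cause is ringing: from order three on, a local error can propagate as a damped oscillation of arbitrary length. When the data have dynamic range $\kappa$, at least a fixed power of $n$, the exact rate for $r\ge3$ is $\min\{1,(s/n)^{1/(2r)}\log\kappa\}$.

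**Keywords:** Total variation, quantile regression, conditional coverage, heteroscedasticity, Euler splines.

## 1 Introduction

### 1.1 Introduction

Let $y_1,\dots,y_n$ be independent with continuous distribution functions $F_1,\dots,F_n$. Fix $\tau\in(0,1)$ and let $\theta^*$ satisfy $F_i(\theta_i^*)=\tau$ for all $i$. Write $\rho_\tau(x)=\max\{\tau x,(\tau-1)x\}$, and let $D^{(r)}$ be the forward difference operator of order $r$. The penalized quantile trend filtering (PQTF) estimator $\hat\theta$ minimizes
$$
Q_y(\theta)=\sum_{i=1}^n\rho_\tau(y_i-\theta_i)+\lambda\|D^{(r)}\theta\|_1 .\tag{1}
$$
If there are several minimizers, we take the one of least Euclidean norm.

Madrid Padilla and Chatterjee (2022), whose tuning parameter is our $\lambda/n^{r-1}$, bound a Huber type distance between $\hat\theta$ and $\theta^*$ without moment conditions. Their Assumption A asks that the $F_i$ grow at least linearly near $\theta_i^*$, uniformly in $i$. Without a condition of this kind, $\theta^*$ cannot be recovered.

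A quantile curve is often fitted for another purpose: a new observation at location $i$ should fall below it with probability $\tau$. Here the need for a condition is much less clear. The sample quantile of an i.i.d. sample has coverage error of order $n^{-1/2}$ under every continuous law. Also, both terms of (1) are homogeneous of degree one, so $\lambda$ carries no units. We therefore ask what remains true of PQTF when Assumption A is removed altogether and performance is measured by the *coverage error*
$$
\mathcal C(\hat\theta)=\frac1n\sum_{i=1}^n|F_i(\hat\theta_i)-\tau| .
$$
In this loss, overcoverage at one location cannot cancel undercoverage at another.

### 1.2 Notation

Positive constants $c,C$ depend only on $(r,\tau)$ and may change from line to line, and $\asymp$ means equality up to such constants. Intervals of indices consist of integers, and $[n]=\{1,\dots,n\}$. A *knot* of $\theta$ is an index $j$ with $(D^{(r)}\theta)_j\neq0$. Zeros are ignored when counting sign changes. We put
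$$
\tau_0=\min(\tau,1-\tau),\qquad \ell=\lambda^{1/r},\qquad L=\lambda^{2/(2r-1)} .
$$
Thus $\ell/L=L^{-1/(2r)}$, and $L^{1/2}\le\ell\le L$ when $\lambda\ge1$.

### 1.3 Summary of Our Results

Suppose that $\theta^*$ has at most $s$ knots, where $s\ge2r$. The worst-case expected coverage error, minimized over $\lambda$, has the following exact order.

| Order | All continuous laws | Dynamic range $\kappa\ge n^{C}$ |
|---|---|---|
| $r=1$ | $(s/n)^{1/2}$ | $(s/n)^{1/2}$ |
| $r=2$ | $(s/n)^{1/4}$ | $(s/n)^{1/4}$ |
| $r\ge3$ | $1$ | $\min\{1,(s/n)^{1/(2r)}\log\kappa\}$ |

Every entry is attained by $\lambda=(n/s)^{r-1/2}$, which involves no feature of the noise. So piecewise constant and piecewise linear fits have a distribution-free guarantee, while quadratic and higher fits do not.

### 1.4 Some Related Literature

Total variation penalties for quantile curves go back to Koenker, Ng and Portnoy (1994). The estimator (1) appears in Li and Zhu (2007) for $r=1$, and in Brantley, Guinness and Chi (2020) for general $r$.

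The closest earlier result is Theorem 4 of Madrid Padilla and Chatterjee (2022). If the densities are also uniformly bounded above, it gives coverage error $(s/n)^{1/2}$ up to logarithms for $r\le4$. It requires Assumption A, a minimum spacing of the knots and a bound on the total variation. For $r=1$, Zhang and Chatterjee (2023) and Ghoshal and Chatterjee (2026) prove pointwise bounds, and the latter give an exact formula for the fit. Those risk bounds also concern $\hat\theta-\theta^*$. Jula Vanegas, Behr and Munk (2022) obtain distribution-free guarantees for segmenting piecewise constant quantiles, using a different estimator built from multiscale tests.

In conformal prediction, Plassier et al. (2025) bound conditional coverage error by the excess check loss when the distribution functions are Lipschitz. Chen and Li (2026) observe that the check loss gives too little weight, for the purpose of coverage, to observations with little noise. Our lower bounds exploit this effect. We are not aware of earlier work identifying the exponent $1/(2r)$ or the transition at $r=3$.

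## 2 Main Results

### 2.1 Assumption

Let $\mathcal P(s,\infty)$ be the set of all laws of $y$ with independent continuous coordinates that admit a quantile vector $\theta^*$ with at most $s$ knots.

For $1\le\kappa<\infty$, let $\mathcal P(s,\kappa)$ be the subset of laws with *dynamic range* $\kappa$. This means that for some $a>0$,
$$
\|D^{(r)}\theta^*\|_1\le\kappa a,\qquad \mathrm{pr}(a\le|y_i-\theta_i^*|\le\kappa a)\ge1-n^{-2}\quad(i\in[n]).
$$
For example, $\kappa$ is polynomial in $n$ for Gaussian or Cauchy errors whose scales and signal-to-noise ratios vary by polynomial factors. Define
$$
R_r(s,\kappa,\lambda)=\sup_{\mathcal P(s,\kappa)}E\,\mathcal C(\hat\theta),\qquad
\Gamma=\begin{cases}1,&r\le2,\\ \log(n\kappa),&r\ge3.\end{cases}
$$
Throughout, $n>r$ and $1\le s\le n$.

### 2.2 Result for Orders One and Two

**Theorem 1.** *For every $\lambda\ge1$,*
$$
R_1(s,\infty,\lambda)\le C\Big(\frac{s\lambda}{n}+\frac1\lambda\Big),\qquad
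R_2(s,\infty,\lambda)\le C\Big(\frac{s\lambda^{1/2}}{n}+\frac1{\lambda^{1/6}}\Big).
$$

**Remark 1.** The noise scale may change arbitrarily from one observation to the next, and the quantiles need not be unique. Fitting at levels $\alpha/2$ and $1-\alpha/2$ gives prediction intervals whose conditional coverage differs from $1-\alpha$, in expected average absolute value, by the same order.

**Remark 2.** For $r=1$ and $\lambda=(n/s)^{1/2}$ the bound is $C(s/n)^{1/2}$. By the usual Assouad argument on $s$ blocks of nearly equal length, no estimator does better even with standard Gaussian noise.

### 2.3 Result for Higher Orders

**Theorem 2.** *For $r\ge3$, $\lambda\ge1$ and $1\le\kappa<\infty$,*
$$
R_r(s,\kappa,\lambda)\le C\log(n\kappa)\Big(\frac{s\lambda^{1/r}}{n}+\lambda^{-1/\{r(2r-1)\}}\Big).
$$

### 2.4 Matching Lower Bounds

**Theorem 3.** *Let $r\ge1$. There are constants $c,A_0,n_0$ such that, for $n\ge n_0$, $s\ge2r$, $n^{A_0}\le\kappa\le\infty$ and every $\lambda>0$,*
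$$
R_r(s,\kappa,\lambda)\ge c\min\Big\{1,\ \Gamma\Big(\frac{s\lambda^{1/r}}{n}+\lambda^{-1/\{r(2r-1)\}}\Big)\Big\}.
$$
*This holds for every measurable choice among the minimizers of (1).*

Balancing the two terms gives the table of Section 1.3.

**Corollary 4.** *Under the conditions of Theorem 3,*
$$
\inf_{\lambda>0}R_r(s,\kappa,\lambda)\asymp\min\{1,\Gamma(s/n)^{1/(2r)}\}.
$$
*In particular, $\inf_{\lambda>0}R_r(2r,\infty,\lambda)\to0$ as $n\to\infty$ if and only if $r\le2$.*

**Remark 3.** Assumption A does not remove the lower bounds. Mix each $F_i$ in our examples, with weight $n^{-2}$, with a normal law having the same $\tau$-quantile. This preserves membership of $\mathcal P(s,\kappa)$ and changes $E\,\mathcal C$ by at most $2/n$, which is negligible here. Then multiply the data by a small constant. The coverage error is unchanged, and now $|F_i(\theta_i^*+x)-\tau|\ge\tau_0|x|/2$ for $|x|\le1$.

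## 3 Proof Ideas

### 3.1 General Ideas

The usual basic inequality is dominated by the noisiest observations, so we work with the optimality conditions. They confine an $r$-fold cumulative sum $g$ of residual signs to $[-\lambda,\lambda]$, as in the taut string descriptions of Mammen and van de Geer (1997) and Davies and Kovac (2001). Residuals of a single sign move $g$ by $\lambda$ in about $\ell$ steps. Random signs need about $L$ steps.

### 3.2 Theorems 1 and 2

By a Landau–Kolmogorov inequality, a typical excursion of $\hat\theta-\theta^*$ of length at most $L$ puts only $O(\ell)$ observations on the wrong side of the curve. We split $[n]$ into about $s+n/L$ cells and count excursions in each. For $r\le2$ there are at most three. For $r\ge3$ their amplitudes must change geometrically, which we show by the hole-filling device of Widman (1971).

To pass to new observations we bound the number of interpolated points, the usual degrees of freedom of a quantile fit (Li, Liu and Zhu, 2007). For $r\ge2$ this leads to monotone subsequences of a random walk. Angel, Balka and Peres (2017) study these in depth, and we prove the cruder version needed here.

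### 3.3 Theorem 3

For $r\ge3$ we prescribe a damped oscillating fit and construct its dual certificate, in the manner of a primal–dual witness (Wainwright, 2009). The oscillation is an exponential Euler spline (Schoenberg, 1973). As its damping factor varies, its zeros move through $(r-1)/2$ knot spacings. Our certificate needs a shift of about one spacing, which becomes available at $r=3$.

## 4 Discussion

The inconsistency for $r\ge3$ requires a very large dynamic range when $s$ is fixed. For polynomial ranges, ringing costs one logarithm, and the main loss is the exponent $1/(2r)$.

Theorem 3 concerns PQTF and is not a minimax statement. Its unfavourable law depends on $\lambda$, so it does not cover data-driven tuning. We have not treated the constrained estimator or quantiles that are only approximately splines.

## Appendix A: Lemmas Required for the Proofs

Put $d_j(\theta)=(-1)^r(D^{(r)}\theta)_j$ and $\nabla g_i=g_i-g_{i-1}$. For sequences on $\mathbb Z$, one of them finitely supported,
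$$
\sum_i\theta_i\nabla^rg_i=\sum_jg_jd_j(\theta).\tag{2}
$$
Hence $\theta$ minimizes $Q_y$ if and only if it has a *certificate*, that is, a sequence $g$ supported on $[n-r]$ with
$$
|g_j|\le\lambda,\qquad g_jd_j(\theta)=\lambda|d_j(\theta)|,\qquad \nabla^rg_i\in\partial\rho_\tau(y_i-\theta_i)\subset[\tau-1,\tau]\tag{3}
$$
for $j\in[n-r]$ and $i\in[n]$. We write $g$ for a certificate of $\hat\theta$ and put $\hat u=\nabla^rg$. For an interval $W$, let $T_W(f)=\sum_{j:[j,j+r]\subset W}|d_j(f)|$.

We use two elementary facts.

**(F1)** A divided difference of $f$ at integers $j_0<\dots<j_p$ is a convex combination of the numbers $(D^{(p)}f)_j/p!$ with $j_0\le j\le j_p-p$.

**(F2)** Let $\mathcal F$ consist of at least $cw$ points of an interval of $w$ integers, with $w$ large. Every polynomial $P$ of degree less than $r$ then satisfies $|P|\le Cw^{-1}\sum_{i\in\mathcal F}|P(i)|$ on the interval. Indeed, $|P|$ is at most twice its average on half of $\mathcal F$, and one can interpolate at $r$ well separated points of that half.

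**Lemma 5.** *If $\lambda\ge1$, then $\|\nabla^pg\|_\infty\le C\ell^{r-p}$ for $0\le p\le r$. In particular $\|\nabla g\|_\infty\le C\lambda/\ell$, and $|\sum_{i\in J}\hat u_i|\le C\ell$ for every interval $J$.*

*Proof.* Let $w=\lceil\ell\rceil$. A $p$th difference of $g$ with step $w$ is a sum of $w^p$ values of $\nabla^pg$, at indices within $pw$ of each other. Therefore
$$
\|\nabla^pg\|_\infty\le2^p\lambda w^{-p}+pw\|\nabla^{p+1}g\|_\infty .
$$
Induct downwards from $\|\nabla^rg\|_\infty\le1$. ∎

**Lemma 6.** *Let $W$ have $w\ge4r$ points. There is a cutoff $\chi:\mathbb Z\to[0,1]$, equal to $0$ up to and including the first $r$ points of $W$ and to $1$ from its last $r$ points onwards, such that for all $f$,*
$$
\sum_j|d_j(\chi f)-\chi_jd_j(f)|\le C\Big\{T_W(f)+w^{-r}\sum_{i\in W}|f_i|\Big\}.
$$
*The same bound holds for $1-\chi$. If $f$ changes sign at least $r$ times in $W$, the last sum can be dropped, and $\max_W|f|\le w^{r-1}T_W(f)$.*

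*Proof.* Sample a smooth step, so that $|D^{(p)}\chi|\le Cw^{-p}$ for $p\le r$. Only indices with $[j,j+r]\subset W$ contribute. By the Leibniz rule, the left side is at most $C\sum_{k<r}w^{k+1-r}M_k$, where $M_k$ is the maximum of $|D^{(k)}f|$ within $W$.

The oscillation of $D^{(k)}f$ within $W$ is at most $wM_{k+1}$, and at most $T_W(f)$ when $k=r-1$. If $D^{(k)}f$ takes both signs, this oscillation bounds $M_k$. By the discrete Rolle theorem, that happens for every $k<r$ when $f$ has $r$ sign changes.

If $D^{(k)}f$ has one sign, averaging the $k$th differences with step $\lfloor w/(2r)\rfloor$ gives $\min|D^{(k)}f|\le Cw^{-k-1}\sum_W|f_i|$. Downward induction on $k$ proves the claims. ∎

**Lemma 7.** *Let $W\subset[n]$ have $w=\lceil\ell\rceil\ge4r$ points, and put $\mathcal E(W)=\sum_{i\in W}|\hat\theta_i|+\lambda T_W(\hat\theta)$. Then*
$$
\mathcal E(W)\le C\sum_{i=1}^ne^{-c\,\mathrm{dist}(i,W)/\ell}|y_i| .
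$$

*Proof.* Let $W_t$ be $W$ enlarged by $tw$ on each side and intersected with $[n]$. Take $\chi=1$ on $W_t$, with cutoffs from Lemma 6 in the two parts of $W_{t+1}\setminus W_t$. If a part has fewer than $w$ points, take $\chi=1$ on that side. By (2), (3) and Lemma 6,
$$
\sum_i\chi_i\hat u_i\hat\theta_i\ge\lambda T_{W_t}(\hat\theta)-C\{\mathcal E(W_{t+1})-\mathcal E(W_t)\}.
$$
Also $\hat u_i\hat\theta_i=\hat u_iy_i-\rho_\tau(y_i-\hat\theta_i)\le2|y_i|-\tau_0|\hat\theta_i|$. Rearranging gives
$$
\mathcal E(W_t)\le\vartheta\,\mathcal E(W_{t+1})+C\sum_{i\in W_{t+1}}|y_i|
$$
for a constant $\vartheta<1$. Iterate in $t$. ∎

## Appendix B: Proof of Theorems 1 and 2

We must show that $E\,\mathcal C\le C\Gamma\ell(s/n+1/L)$. This is trivial for bounded $\lambda$, so let $\lambda$ be large. Put
$$
\delta=\hat\theta-\theta^*,\qquad u_i=\tau-1\{y_i\le\theta_i^*\},\qquad S_i=\sum_{k\le i}u_k,\qquad v=u-\hat u .
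$$
The $u_i$ are i.i.d. and centred. Almost surely $y_i\ne\theta_i^*$ for all $i$, and then (3) gives
$$
v_i\neq0\ \Longrightarrow\ v_i\delta_i>0\ \text{ and }\ |\delta_i|\ge|y_i-\theta_i^*| .\tag{4}
$$

### Step 1: Reduction to the sample

**Lemma 8.** *We have $nE\,\mathcal C(\hat\theta)\le E\|v\|_1+E\|D^{(r)}\hat\theta\|_0+r$.*

*Proof.* Fix all observations except $y_i$, and add $\varepsilon\|\theta\|^2$ to (1). The $i$th coordinate of the minimizer minimizes $\phi(t)+\rho_\tau(y_i-t)$, where $\phi$ is strongly convex and does not depend on $y_i$. It is therefore the projection of $y_i$ onto an interval that does not depend on $y_i$. The minimizers converge to $\hat\theta$ as $\varepsilon\downarrow0$, so $\hat\theta_i$ is also such a projection, onto a possibly unbounded interval.

Let $J$ be the convex hull of that interval and $\theta_i^*$. Then $|F_i(\hat\theta_i)-\tau|$ is at most the conditional probability that $y_i\in J$. If $y_i\in J\setminus\{\theta_i^*\}$, then either $\hat\theta_i=y_i$ or $y_i$ lies strictly between $\theta_i^*$ and $\hat\theta_i$. In the second case $|v_i|=1$.

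It remains to count interpolated points. Vectors with knots in a given set of size $k$ form a space of dimension $k+r$. Independent atomless variables almost surely avoid any given hyperplane. Hence, almost surely, no vector with $k$ knots agrees with $y$ in more than $k+r$ places. ∎

### Step 2: Cells

Divide $[n]$ into *blocks* of $\lfloor L\rfloor$ indices, the last possibly shorter. Cut also after each knot of $\theta^*$. Finally, cut after each of the successive stopping times at which $S$ has moved by at least $L^{1/2}/8$ since the previous one. By orthogonality of martingale increments, the expected number of these times is at most $64ES_n^2/L$.

The resulting intervals are called *cells*. Their number $N$ satisfies $EN\le C(s+n/L)$. Every cell $I$ has at most $L$ points and satisfies
$$
\Big|\sum_{i\in J}u_i\Big|\le\frac{L^{1/2}}2\ \text{ for intervals }J\subset I,\qquad d_j(\delta)=d_j(\hat\theta)\ \text{ if }[j,j+r]\subset I.\tag{5}
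$$

### Step 3: Counting sign changes

For $r\ge3$ we work on the event that $a\le|y_i-\theta_i^*|\le\kappa a$ for all $i$. It has probability at least $1-1/n$.

**Lemma 9.** *In each cell, $v$ changes sign at most $C\Gamma$ times.*

*Proof.* By (4), $\delta$ changes sign at least as often as $v$. Moreover $\hat u_i\le u_i$ where $\delta_i\ge0$, and $\hat u_i\ge u_i$ where $\delta_i\le0$.

*Case $r=1$.* Suppose that $\delta$ changes sign twice. Up to reversing all signs, there is an interval $[i_1,i_2]$, interior to the cell, with $\delta>0$ on it and $\delta\le0$ at both neighbours. By (3) and (5),
$$
2\lambda=g_{i_2}-g_{i_1-1}=\sum_{i=i_1}^{i_2}\hat u_i\le L^{1/2}/2=\lambda/2,
$$
a contradiction.

*Case $r=2$.* Suppose that $\delta$ changes sign three times, and take the last extremum in each of two consecutive interior sign runs. Up to reversing signs, we obtain $i_1\le p<i_2$, interior to the cell, with
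$$
\delta\ge0\text{ on }[i_1,p],\qquad\delta\le0\text{ on }(p,i_2],\qquad d_{i_1-1}(\delta)<0<d_{i_2-1}(\delta).
$$
Thus $g_{i_1-1}=-\lambda$ and $g_{i_2-1}=\lambda$. Consequently $\nabla g_{i_1-1}\le0$ and $\nabla g_{i_2}\le0$.

Sum $\hat u$ from the left for $i\le p$, and from the right for $i>p$. By (5), this gives $\nabla g_i\le L^{1/2}/2$ for $i_1\le i<i_2$. Hence $2\lambda\le L^{3/2}/2=\lambda/2$, again a contradiction.

*Case $r\ge3$.* Let $h$ be $g$ minus the $r$-fold cumulative sum of $u1_I$. By (5), that sum has modulus at most $L^{r-1/2}/2=\lambda/2$ on $I$. So on $I$ we have $\nabla^rh=-v$ and $|h|\le3\lambda/2$, and
$$
h_jd_j(\delta)\ge\tfrac\lambda2|d_j(\delta)|\qquad\text{if }[j,j+r]\subset I .
$$

Suppose that $I$ contains adjacent windows $W_{-t_0},\dots,W_{t_0}$, each with $4r$ points at which $v$ alternates in sign. Put $\Sigma_t=T_{W_{-t}\cup\dots\cup W_t}(\delta)$. For $t<t_0$, let $\chi$ rise across $W_{-t-1}$ and fall across $W_{t+1}$ as in Lemma 6. Then
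$$
0\ge-\sum_i\chi_iv_i\delta_i=\sum_jh_jd_j(\chi\delta)\ge\frac\lambda2\Sigma_t-C\lambda(\Sigma_{t+1}-\Sigma_t).
$$
Hence $\Sigma_{t_0}\ge(1+c)^{t_0}\Sigma_0$.

By (4) and Lemma 6, $\Sigma_0\ge an^{1-r}$. The inequality $Q_y(\hat\theta)\le Q_y(\theta^*)$ gives $\Sigma_{t_0}\le\|D^{(r)}\hat\theta\|_1\le(n+1)\kappa a$. Therefore $t_0\le C\log(n\kappa)$. ∎

The cells thus split into at most $C\Gamma N$ intervals, called *pieces*, on each of which $v$ has one sign. By (5) and Lemma 5, each piece $J$ satisfies
$$
\sum_{i\in J}|v_i|=\Big|\sum_{i\in J}(u_i-\hat u_i)\Big|\le C\ell.\tag{6}
$$

### Step 4: Counting knots

**Lemma 10.** *For each block, with probability at least $1-C\exp(-cL^{1/2})$, every piece in that block contains at most $C\ell$ knots of $\hat\theta$.*

*Proof.* At a knot, $g=\pm\lambda$. Put $z=\nabla^{r-1}g$. On a piece, $S-z$ is monotone and $S$ oscillates by at most $L^{1/2}/2$.

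*Case $r=1$.* Suppose that $S-g$ is nondecreasing on the piece. If $g_j=\lambda$, then $S_j\ge S_i$ for all earlier $i$ in the piece. If $g_j=-\lambda$, then $S_j\le S_i$ for all later $i$. The nonincreasing case is symmetric. So every knot is a weak record of $S$ or $-S$, read from one end of the piece.

Fix a starting point, a direction and a sign. After each weak record, the next step raises the running maximum by at least $\tau_0$ with probability at least $\tau_0$, independently of the past. For a large constant $A$, Hoeffding's inequality bounds by $\exp(-L^{1/2})$ the probability of $AL^{1/2}$ records with total gain at most $L^{1/2}$. Take a union bound over the at most $4L$ choices, and note that $L^{1/2}=\ell$.

*Case $r\ge2$.* If $g$ takes the same value at $r$ points, (F1) shows that $z$ cannot keep a strict sign on their span. As $|\nabla z|\le1$, this span contains an index with $|z_i|\le1$. At such an index,
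$$
\lfloor S_i\rfloor-\lfloor S_i-z_i\rfloor\in\{-1,0,1\}.
$$
So a piece with $k$ knots contains at least $k/(6r)-1$ indices along which $\lfloor S_i\rfloor$ is monotone.

Let $w=\lceil L^{1/2}\rceil$, and divide the block into at most $w$ columns of at most $w$ consecutive indices. Label each index by its column and by $\lfloor S_i\rfloor$. The largest binomial probability in $k$ trials is at most $Ck^{-1/2}$. Hence, after any stopping time, the expected number of visits to a given label is at most $Cw^{1/2}$. The conditional probability of $b=\lceil Aw^{1/2}\rceil$ further visits is then at most $C/A$.

Our monotone sequence meets at most $2w$ labels, each in one stretch. If it has $3wb$ terms, it contains $w$ successive groups of $b$ terms, each group with a single label. Given $S$ at the start of the block, monotonicity leaves at most $CL\,16^w$ possible lists of these labels. By the strong Markov property, each list is realized with probability at most $(C/A)^w$.

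Take $A$ large. Since $3wb\le CL^{3/4}\le C\ell$ for $r\ge2$, the lemma follows. ∎

### Step 5: Conclusion

Exceptional blocks contain at most $Cn\exp(-cL^{1/2})\le Cn\ell/L$ indices in expectation. The event excluded in Step 3 contributes at most $2$ to the bound in Lemma 8. Combining Lemma 8, (6) and Lemma 10,
$$
nE\,\mathcal C(\hat\theta)\le C\Gamma\ell\,EN+Cn\ell/L+C\le C\Gamma\ell(s+n/L).\qquad∎
$$

## Appendix C: Proof of Theorem 3

All our examples have the form
$$
y_i=\theta_i^*+\mathrm{sign}(u_i)(\sigma_i+a\zeta_i).\tag{7}
$$
Here $\sigma_i\ge0$, $\zeta_i$ is uniform on $[1,2]$, and $u_i$ equals $\tau$ with probability $1-\tau$ and $\tau-1$ otherwise. All these variables are independent.

Call $i$ *precise* if $\sigma_i=0$. A precise index is *missed* if $|\hat\theta_i-\theta_i^*|\ge2a$, in which case $|F_i(\hat\theta_i)-\tau|\ge\tau_0$. The examples in Sections C.1–C.3 have dynamic range at most $n^{r+3}$ for large $n$.

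### C.1 Bounded tuning parameters

Let $\lambda\le\lambda_0$, for any constant $\lambda_0$. Take $\theta^*=0$, $\sigma=0$ and $a=1$. Sums of $\hat u$ over intervals are at most $2^r\lambda_0$.

Fix an integer $w>2^r\lambda_0/\tau$. If $w$ consecutive observations exceed $3/2$, one of them has $\hat u_i<\tau$, and hence $\hat\theta_i\ge3/2$. This has constant probability on each of $\lfloor n/w\rfloor$ disjoint intervals, so $E\,\mathcal C\ge c$. From now on $\lambda$ exceeds a sufficiently large constant.

### C.2 The bound $c\min(1,s\ell/n)$

Let $w=\lfloor c_1\min(\ell,n)\rfloor$ with $c_1$ small. Take $\min\{\lfloor s/(2r)\rfloor,\lfloor n/(3w)\rfloor\}$ disjoint windows of length $3w$. Set $\theta^*=1$ on their middle thirds and $0$ elsewhere. Make all indices precise, with $a=n^{-r-1}$.

By Lemma 5, $g$ cannot reach both $\lambda$ and $-\lambda$ in one window. By (F1), the $r$th divided differences of $\hat\theta$ in a window cannot take both signs.

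Suppose that each third contains $r$ indices that are not missed. Among these, choose $r+1$ nodes with one in the middle third and either zero or one in the right third. The two divided differences of $\theta^*$ have opposite signs and modulus at least $n^{-r}$. Those of $\hat\theta$ differ from them by at most $2a(r+1)<n^{-r}$, a contradiction. So each window has at least $w-r$ missed indices, which proves the bound.

### C.3 The bound $c\ell/L$ for $r\le2$

By Section C.2 we may assume that $L\le n/4$. Take $\theta^*=0$ and $a=1/(8n)$. Place at least $cn/L$ disjoint segments in $[n]$. Each consists of a precise interval $P$ of $w=\lfloor c_1\ell\rfloor$ points, flanked by two zones of $\lfloor L\rfloor$ points with $\sigma_i=1$. Remaining indices are precise.

By Donsker's theorem, the following event has probability at least $c$. Every interval $J$ in the left zone satisfies
$$
\sum_{i\in J}u_i\ge20|J|L^{-1/2}-L^{1/2}/10,\tag{8}
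$$
and the same holds in the right zone for $(-1)^{r-1}u$. We show that on this event all but at most one point of $P$ is missed.

In a zone, $\hat\theta_i<1$ implies $\hat u_i\ge u_i$. If this held throughout the left zone, (8) would make an $r$th difference of $g$ with step $\lfloor L/r\rfloor$ exceed $2^r\lambda$. So the left zone has a last index $i_0$ with $\hat\theta_{i_0}\ge1$. Similarly, $(-1)^{r-1}\hat\theta\ge1$ somewhere in the right zone.

*Case $r=1$.* Suppose that $\hat\theta_p<1$ for some $p\in P$. The maximal interval $J\ni p$ on which $\hat\theta<1$ is interior to the segment, so $\sum_J\hat u_i=-2\lambda$. But (8) gives $\sum_J\hat u_i\ge-\lambda/5-w$, a contradiction.

*Case $r=2$.* Suppose that $p<p'$ in $P$ are not missed. The divided difference of $\hat\theta$ at $i_0,p,p'$ is positive. By (F1), $g_j=\lambda$ for some $j\in[i_0,p'-2]$. Then $\nabla g_j\ge0$, and (8) gives
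$$
\nabla g_i\ge-L^{1/2}/10-w1\{i\in P\}\qquad(j<i\le\max P).
$$
Hence $g_{\max P}\ge\lambda-L^{3/2}/5-w^2\ge\lambda/2$. The mirror argument gives $g_{\min P-2}\le-\lambda/2$. For small $c_1$ this contradicts Lemma 5.

This proves Theorem 3 for $r\le2$.

### C.4 An oscillating profile for $r\ge3$

**Lemma 11.** *Let $r\ge3$. There are $q\in(0,1)$ and a smooth function $G$ with*
$$
G(t+1)=-G(t),\qquad G(0)=1,\qquad |G(t)|\le1-\tfrac14\sin^2\pi t,
$$
*such that the following holds. The functions $G^{(r)}$ and*
$$
B(t)=\sum_{j\in\mathbb Z}(-q)^j(j-t)_+^{r-1}
$$
*have the same single zero modulo $1$, which is simple for both, and they have opposite signs elsewhere.*

*Proof.* For $p\ge2$ and $q\in(0,1)$, define $B_p$ as $B$ with $p$ in place of $r$. Then $B_p(t+1)=-qB_p(t)$, and $B_p'=-(p-1)B_{p-1}$ for $p\ge3$.

The piecewise linear function $B_2$ has the single zero $\xi_2=1/(1+q)$ modulo $1$, and it is positive on $(\xi_2,\xi_2+1)$. By Rolle's theorem and induction, each $B_p$ has exactly one zero modulo $1$. It is positive on an interval $(\xi_p,\xi_p+1)$, which is determined modulo $2$. At the maximum of $B_p$ there, $B_{p-1}$ passes from negative to positive. We may thus normalize so that
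$$
\xi_{p-1}-1<\xi_p<\xi_{p-1}.\tag{9}
$$
In particular the zeros are simple, and $\xi_p$ is continuous in $q$.

As $q\to0$, $B_p(t)/q\to-(1-t)^{p-1}$ uniformly on $[0,1]$, and $B_p(0)<0<B_p(1)$. Together with (9), this gives $\xi_p\to1$.

As $q\to1$, the generating function $e^{xz}/(1+qe^z)$ shows that $B_p(t)\to-\mathsf E_{p-1}(1-t)/2$ on $[0,1]$, where $\mathsf E_k$ is the Euler polynomial. It is classical that $\mathsf E_k(x)$ has the sign of $\sin(\pi x-k\pi/2)$ on $(0,1)$. So the limit has the sign of $\cos(\pi t+p\pi/2)$, and (9) gives $\xi_p\to(3-p)/2$. Therefore $\xi_r$ takes every value in $((3-r)/2,\,1)$.

Now let $G(t)=\cos\pi t+\alpha\sin^3\pi t$ with $0<\alpha\le1/4$ small. The three displayed properties hold. The function $G^{(r)}$ has one zero modulo $1$, which is simple. It is negative on $(\xi^*,\xi^*+1)$, where $\xi^*$ is close to $(5-r)/2$.

For $r\ge4$ this places $\xi^*$ in $((3-r)/2,1)$. For $r=3$ the same is true, because $G'''(1)=-6\alpha\pi^3<0$ forces $\xi^*<1$. Choose $q$ with $\xi_r=\xi^*$. ∎

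### C.5 Proof of Theorem 3 for $r\ge3$

We build an oscillation $\beta$ whose knot spacing shrinks from $M$ to about $\ell$ and then stays constant. It is started either by true knots or by a chance fluctuation of the signs. We certify that $\beta$ is optimal for slightly idealized data, and then transfer this to $\hat\theta$.

**Step 1: Parameters.** Choose, in this order, a large constant $A$, a small $\eta$, a large $C_1$, and small $\varepsilon$ and $c_2$. Put
$$
m=\lceil A\ell\rceil,\qquad M=\min\Big\{\varepsilon L,\frac n{C_1s}\Big\},\qquad K=\lfloor c_2\min(\log\kappa,M/m)\rfloor,\qquad a=\frac{q^{2K}}n .
$$
Since $L/\ell\to\infty$ with $\lambda$, a bounded ratio $M/m$ forces $s\ell/n\ge c$, and Section C.2 applies. So we may assume that $M/m$ is large. Taking $A_0$ large, we then have $K\ge C_2\log(M/m)$ for any prescribed constant $C_2$.

Let $m_k=\max\{m,\lceil(1-\eta)^kM\rceil\}$ for $k\ge0$, and $m_{-1}=m_0$. Take integers $x_{k+1}=x_k+m_k$, and define
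$$
I_k=(x_k,x_{k+1}],\qquad\mu_k=\lambda/m_k^r\le A^{-r}\qquad(-1\le k\le3K).
$$
Then $1-2\eta\le m_{k+1}/m_k\le1$, and $m_k=m$ for $k\ge K/2$. For $i\in I_k$ write $t=(i-x_k)/m_k$.

A *segment* consists of these intervals and a *wall* of $\lceil M\rceil$ indices on each side. Its length is at most $C_1M$. In Steps 2 and 4, the constants $c,C$ and those in $O(\cdot)$ do not depend on $A,\eta,\varepsilon$, unless stated otherwise.

**Step 2: The oscillation and a template for its certificate.** Let
$$
\phi_x(i)=1\{i\le x\}\prod_{p=1}^{r-1}\frac{x-i+p}m .
$$
Then $d_j(\phi_x)$ is positive at $j=x$ and zero elsewhere. Put $\beta=\sum_{k=0}^{3K}b_k\phi_{x_k}$, with $b_k=(-q)^k$ for $k>r$.

Choose $b_0,\dots,b_r$ so that $0\le(-1)^kb_k\le C$ and $\sum_{k=0}^{3K}b_kx_k^p=0$ for $0\le p<r$. This is possible because the rescaled nodes $(x_k-x_0)/M$ are at most $2k$, and the first $r+1$ are well separated. Take a bounded solution of the equations and add a multiple of the alternating divided difference weights on those $r+1$ nodes.

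It follows that $\beta$ is supported in $(x_0,x_{3K}]$ and that $|\beta|\le C(M/m)^{r-1}\le Cq^{-K}$. Since $(x_{k+j}-x_k)/m_k=j+O(\eta j^2)$, and $m,K$ are large,
$$
\beta_i=(-q)^k(m_k/m)^{r-1}\{B(t)+O(\eta)\}\qquad(i\in I_k,\ r\le k<2K).\tag{10}
$$

Next let $g^{(k)}_i=(-1)^k\lambda G\{(i-x_k)/m_k\}$ for $0\le k\le3K$, and $g^{(-1)}=g^{(3K+1)}=0$. Fix a smooth step $\psi$ with values in $[0,1]$, equal to $0$ for $t\le1/3$ and to $1$ for $t\ge2/3$. Define
$$
\bar g=\{1-\psi(t)\}g^{(k)}+\psi(t)g^{(k+1)}\quad\text{on }I_k,
$$
and $\bar g=0$ elsewhere. Put $f=\nabla^r\bar g$. Then $\bar g_{x_k}=(-1)^k\lambda$ for $0\le k\le3K$, and on $I_k$,
$$
|\bar g_i|\le\lambda\{1-c\min(t,1-t)^2\},\qquad|f_i|\le C\mu_k.\tag{11}
$$
For $0\le k<3K$ we also have $f_i=(-1)^k\mu_k\{G^{(r)}(t)+O(\eta)\}$ on $I_k$.

Let $e_i=\mathrm{sign}(\beta_i)$, with $e_i=1$ at zeros. Fix a nondegenerate closed subinterval of $(0,1)$ avoiding the zero of $B$, and let $J_k$ be the corresponding part of $I_k$. Lemma 11 gives $|G^{(r)}|\le C|B|$ on $[0,1]$. Combining this with (10), we obtain for $r\le k<2K$,
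$$
e_if_i\le C\eta\mu_k\ \text{ on }I_k,\qquad e_if_i\le-c\mu_k\ \text{ and }\ |\beta_i|\ge cq^k\ \text{ on }J_k.\tag{12}
$$

**Step 3: The law of the data.** For $K/2\le k<K$, choose a set $P_k\subset J_k$ of $\lfloor\eta\mu_km\rfloor$ indices. For other $k$ let $P_k$ be empty. In (7), set $\sigma_i=|\beta_i|$ on $I_k\setminus P_k$ for $r\le k<2K$. On $Z=(x_{-1},x_r]$ there are two cases.

* *Signal case, $M<\varepsilon L$.* Set $\theta^*=\beta$ on $Z$. This creates at most $2r$ knots. Use $\lfloor s/(2r)\rfloor$ disjoint translates of the segment.
* *Noise case, $M=\varepsilon L$.* Set $\sigma=|\beta|$ on $Z$. Use $\lfloor n/(C_1M)\rfloor$ disjoint translates.

All other values of $\theta^*$ and $\sigma$ are zero. In both cases the number of segments is of order $n/M$. The dynamic range is at most $Cn^2q^{-3K}\le\kappa$, for small $c_2$ and large $A_0$.

Fix one segment. Define idealized data by $y_i^\circ=\theta_i^*+\mathrm{sign}(u_i)\sigma_i$ on $(x_{-1},x_{2K}]$, and by $y_i^\circ=\beta_i$ on the rest of $[n]$. Since $|\beta|\le Cq^k$ on $I_k$ for $k\ge2K$,
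$$
\sum_{i\in\text{segment}}|y_i-y_i^\circ|\le Cmq^{2K}.\tag{13}
$$

**Step 4: A certificate with constant probability.** We construct $u^\circ$ with $u_i^\circ\in\partial\rho_\tau(y_i^\circ-\beta_i)$, whose $r$-fold cumulative sum $g^\circ$ certifies $\beta$.

Call $I_k$ *active* if $r\le k<2K$, or if $k<r$ in the noise case. Off the active intervals $y^\circ=\beta$, and we take $u^\circ=f$. This is admissible because $|f|\le\tau_0$ for large $A$.

Let $\widetilde{\mathrm{pr}}$ be the law of $u$, changed only on $Z$ and only in the noise case. There we tilt the independent $u_i$ to have mean $f_i+e_i\mu_k$. On an active interval, put $\gamma_i=(-e_if_i)_+$ if $k\ge r$, and $\gamma_i=\mu_k$ if $k<r$. Define
$$
\tilde u_i=u_i-e_i\gamma_i\frac{1\{e_iu_i>0\}}{\widetilde{\mathrm{pr}}(e_iu_i>0)}\quad(i\notin P_k),\qquad\tilde u_i=\rho_\tau'(-\beta_i)\quad(i\in P_k).
$$

These values are admissible. For $i\notin P_k$, if $e_iu_i>0$ then $y_i^\circ=\beta_i$, and $u_i$ has been moved into $[\tau-1,\tau]$ by at most $C\mu_k\le1/2$. Otherwise $y_i^\circ-\beta_i=-2\beta_i$, which is zero or has the sign of $u_i$. On the set
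$$
\mathcal F_k=\{i\in J_k\setminus P_k:e_iu_i>0\},
$$
the value $\tilde u_i$ is at distance at least $c\mu_k$ from both ends of $[\tau-1,\tau]$.

By (12), the mean of $\tilde u_i$ under $\widetilde{\mathrm{pr}}$ is $f_i+O(\eta\mu_k)$ off $P_k$. Also $|P_k|\le\eta\mu_km_k$. By Hoeffding's maximal inequality, outside an event of $\widetilde{\mathrm{pr}}$-probability at most $3\exp(-c\eta^2\mu_k^2m_k)$,
$$
\max_{j\in I_k}\Big|\sum_{x_k<i\le j}(\tilde u_i-f_i)\Big|\le C\eta\mu_km_k,\qquad|\mathcal F_k|\ge cm_k.\tag{14}
$$
Here $\mu_k^2m_k=(L/m_k)^{2r-1}\ge L/m_k$. So the failure probabilities sum to at most
$$
C\sum_{k\ge0}\exp\Big\{-\frac{c\eta^2}{\varepsilon(1-\eta)^k}\Big\}+6K\exp(-c\eta^2L/m).
$$
Since $K\le L/m$, this is at most $1/2$ for small $\varepsilon$ and large $\lambda$.

Let $\Omega$ be the event that (14) holds on every active interval. The likelihood ratio of $\widetilde{\mathrm{pr}}$ to the true law has second moment at most $\exp(C\varepsilon^{1-2r})$. By the Cauchy–Schwarz inequality,
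$$
\mathrm{pr}(\Omega)\ge\tfrac14\exp(-C\varepsilon^{1-2r}),
$$
which is a positive constant.

Work on $\Omega$. On each active interval, obtain $u^\circ$ from $\tilde u$ by adding a polynomial in $t$ of degree less than $r$, on $\mathcal F_k$ only. Choose it so that $u^\circ-f$ is orthogonal on $I_k$ to all such polynomials.

By (14) and summation by parts, the moments to be cancelled are $O(\eta\mu_km_k)$. By (F2), the Gram matrix of $1,t,\dots,t^{r-1}$ on $\mathcal F_k$ has least eigenvalue at least $cm_k$. So the correction is $O(\eta\mu_k)$. For small $\eta$, $u^\circ$ remains at distance at least $c\mu_k$ from the endpoints on $\mathcal F_k$.

By orthogonality, $g^\circ-\bar g$ and its first $r-1$ backward differences vanish at every $x_k$. On $I_k$ we have $|\nabla^{r-1}(g^\circ-\bar g)|\le C\eta\mu_km_k$. Summing $r-1$ times from either end gives
$$
|g_i^\circ-\bar g_i|\le C\eta\lambda\min(t,1-t)^{r-1}.
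$$
Since $r-1\ge2$, the first bound in (11) holds for $g^\circ$ with a smaller $c$. Also $g^\circ$ vanishes outside the $I_k$, and $g^\circ_{x_k}=(-1)^k\lambda$ matches the sign of $b_k$. Thus $g^\circ$ is a certificate of $\beta$ for the data $y^\circ$.

**Step 5: Transfer to the estimator.** Take windows $W_-$ and $W_+$ of $\lceil\ell\rceil$ points at the centres of the two walls. We have $|y_i|\le2a$ on the walls and $|y_i|\le Cq^{-K}$ everywhere. Since $M/\ell\ge K/c_2$, Lemma 7 gives, for small $c_2$,
$$
\mathcal E(W_-)+\mathcal E(W_+)\le Cmq^{2K}.\tag{15}
$$
This bound holds whatever happens in the other segments.

Let $\chi$ rise across $W_-$ and fall across $W_+$. Put $\theta^1=\chi\hat\theta$ and $\theta^2=(1-\chi)\hat\theta$. At each index of the segment, either $\theta_i^2=0$ or $y_i^\circ=\beta_i=0$. Hence
$$
\rho_\tau(y_i^\circ-\hat\theta_i)-\rho_\tau(y_i^\circ-\beta_i-\theta_i^2)=\rho_\tau(y_i^\circ-\theta_i^1)-\rho_\tau(y_i^\circ-\beta_i).
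$$
Outside the segment, $\hat\theta=\beta+\theta^2$. Lemma 6 and (15) give
$$
\lambda\|D^{(r)}\theta^1\|_1+\lambda\|D^{(r)}\theta^2\|_1\le\lambda\|D^{(r)}\hat\theta\|_1+Cmq^{2K}.
$$
Combining these facts with (13) and $Q_y(\hat\theta)\le Q_y(\beta+\theta^2)$, we obtain
$$
Q_{y^\circ}(\theta^1)-Q_{y^\circ}(\beta)\le Cmq^{2K}.
$$

On $\Omega$, (2) and (3) show that the left side equals
$$
\sum_i\{\rho_\tau(y_i^\circ-\theta_i^1)-u_i^\circ(y_i^\circ-\theta_i^1)\}+\sum_j\{\lambda|d_j(\theta^1)|-g_j^\circ d_j(\theta^1)\},
$$
in which every term is nonnegative.

Let $K/2\le k<K$, so that $\mu_k\asymp1$. On $J_k$ we have $\theta^1=\hat\theta$ and $|g^\circ|\le(1-c)\lambda$, and $\beta$ has no knot. Therefore
$$
\sum_{i\in\mathcal F_k}|\hat\theta_i-\beta_i|+\lambda T_{J_k}(\hat\theta-\beta)\le Cmq^{2K}.
$$
The bound on the second term places $\hat\theta-\beta$ within $Cq^{2K}$ of a polynomial of degree less than $r$ on $J_k$. The bound on the first term and (F2) then give $|\hat\theta-\beta|\le Cq^{2K}$ on $J_k$. By (12), every $i\in P_k$ satisfies
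$$
|\hat\theta_i|\ge cq^K-Cq^{2K}\ge2a,
$$
and so is missed.

Each segment thus has at least $cKm$ missed indices with probability at least $c$. Consequently
$$
E\,\mathcal C(\hat\theta)\ge\frac{cKm}M\ge c\min\Big\{1,\ \ell\Big(\frac sn+\frac1L\Big)\log\kappa\Big\}.
$$
Since $\log\kappa\ge\Gamma/2$, Theorem 3 follows. ∎
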